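# An Exact Pivot for Means and Non-Asymptotic Confidence Sets after Selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Every finite sample of independent, centred real random variables is shown to be the state of a random monotone path at an independent, exactly uniform time. The jump times of the path are explicit Bayesian bootstrap probabilities. This identity contains Gaffke's conjecture, recently proved by Vlassis and Thomas. It yields confidence sets for bounded means that keep their level *conditionally on an arbitrary selection event*, for all sample sizes and distributions, without randomisation or held-out data. If the selection restricts the sample mean to a fixed number of intervals, these sets agree to first order with the truncated normal intervals, provided the sample variance and the standardised distance to the selection boundary stay away from zero. For circular means, we obtain sets that are valid conditionally on the pre-test for uniqueness. For continuous distributions with a unique mean, they are asymptotically no longer than the classical arcs.

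## 1. Introduction

Many confidence sets are reported only because the data have passed some test. A mean direction is stated once uniformity has been rejected, and a treatment effect once the treatment has beaten its competitors.

Consider first independent and identically distributed $Z_1,\dots,Z_n$ on the unit circle $\mathsf S^1\subset\mathbf C$, with average $\bar Z_n$. The *set of circular population means* $\mu$ consists of the point $\mathbf EZ_1/|\mathbf EZ_1|$ if $\mathbf EZ_1\ne0$, and is all of $\mathsf S^1$ otherwise. The classical asymptotic confidence set contains the points whose angle to $\hat\mu_n=\bar Z_n/|\bar Z_n|$ is less than

$$\delta_A=\frac{\Phi^{-1}(1-\frac\alpha2)}{n|\bar Z_n|}\Big(\sum_{k=1}^n\big(\mathbf{Im}(\hat\mu_n^{-1}Z_k)\big)^2\Big)^{1/2},\tag{1}$$

where $\Phi$ is the standard normal distribution function.

Hotz, Kelma and Wieditz [1] constructed sets which cover $\mu$ with probability at least $1-\alpha$ for every $n$ and every distribution. They also observed that the classical arc ought to be preceded by a test of $\mathbf EZ_1=0$ and then be adapted to its rejection, cf. [2], but did not pursue this.

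The difficulty affects their own sets as well. These differ from $\mathsf S^1$ only when $|\bar Z_n|$ exceeds a threshold, and are then shorter than a quarter of the circle. Given that event, they contain the point $1$ with probability below $\frac14$ under the uniform distribution. The same holds under a density proportional to $1+\varepsilon\,\mathbf{Re}\,z$ with small $\varepsilon>0$, for which $\mu=1$.

What is needed is coverage *conditional on selection*. For normal data and other exponential families there is an exact theory [3–5]; see [6] for a review. Its nonparametric versions are asymptotic, and typically require that the selection not be too unlikely [5,7] or that it be randomised [8]. Finite-sample guarantees can be had by holding out data, by giving up the conditioning [9,10], or when the selection acts through a p-value with monotone null density [11]. Tail bounds such as those in [1] do not suffice, since a conditional probability is a ratio of two probabilities which may both be exponentially small.

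The normal theory rests on a *pivot*. The data are a function of one uniform variable and an independent remainder, and given the remainder, selection merely truncates the uniform variable. We aim to show that this structure is present, exactly, for all independent observations that have a mean.

Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables. For a finite list $y$ of real numbers, put

$$W_y=\sum_j y_j\xi_j,\qquad F_y(t)=\mathbf P(W_y\le t),\qquad K(y)=F_y(0).\tag{2}$$

Thus $K(y)$ is the Bayesian bootstrap probability [12] that the mean is non-positive. We write $(y,c)$ for the list $y$ with $c$ appended. Gaffke [13] conjectured that $K(Y_1,\dots,Y_n,-1)$ is a p-value if the $Y_k\ge-1$ are independent with $\mathbf EY_k\le0$. Vlassis and Thomas [14] proved this; see [15,16] for subsequent work. From [14] we take the reduction to two-point distributions and the idea of inserting one coordinate at a time into a chain of samples. There, this leads to an inequality for increasing events. By attaching the values of $K$ to the *jumps* of the chain, we obtain an identity, which applies to all events.

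This identity, Theorem 1, is derived in Section 2. Section 3 turns it into tests which are valid after any selection. In Section 4 we apply these to bounded and to circular means and give conditions under which nothing is lost to first order. Section 5 complements this by an existence result for selection by several bounded means, and Section 6 discusses the limitations.

## 2. Construction of an Exact Pivot

Let $Z=(Z_1,\dots,Z_n)$ have independent coordinates in a standard Borel space $\mathcal Z$. Let $f:\mathcal Z\to\mathbf R$ be measurable and take both positive and negative values, with all $f(Z_k)$ integrable. For $z\in\mathcal Z^n$, we denote the list $(f(z_1),\dots,f(z_n))$ by $f(z)$.

The function $K$ is symmetric, non-increasing in every entry, and unaffected by zero entries. If $y\ne0$, then $W_y$ has a log-concave density, so $F_y$ is log-concave, too. If also $c\neq0$, then the density of $W_{(y,c)}$ is continuous, and comparing characteristic functions gives

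$$F_y=F_{(y,c)}+c\,F_{(y,c)}'.\tag{3}$$

For lists with at least two non-zero entries, let $D(y)=F_y'(0)$. This is positive if both signs occur and zero otherwise. Two applications of Equation (3) show that, for any list $y$ and $c,c'\ne0$,

$$K(y,c')-K(y,c)=(c-c')\,D(y,c,c').\tag{4}$$

For $a,b>0$, a centred variable with values $a$ and $-b$ takes them with probabilities $w_+=\frac b{a+b}$ and $w_-=\frac a{a+b}$. By lack of memory, $a\xi_1-b\xi_2$ is a mixture of $a\xi_1$ and $-b\xi_1$ with these weights interchanged. Hence, for $y\neq0$,

$$D(y,a,-b)=w_-D(y,a)+w_+D(y,-b).\tag{5}$$

We call a right-continuous step function $\omega:(0,1)\to\mathcal Z^n$ a *path* if it has two properties:

- Each coordinate either rests at a point where $f=0$, or jumps exactly once, from a point where $f>0$ to a point where $f<0$. No two coordinates jump simultaneously.
- A jump which leaves the state $z$ and brings in the new point $z'\in\mathcal Z$ occurs at time $K(f(z),f(z'))$.

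A jump time is thus computed from $n+1$ values, the jumping coordinate contributing both its old and its new one. A state with values $y$ is entered at a time $K(y,c)$ and left at a time $K(y,-c')$ with $c,c'>0$, and the latter is larger by Equation (4). Therefore, every choice of initial points, final points and order of the jumps determines a path, and every $z\in\mathcal Z^n$ lies on some path.

Suppose first that each $Z_k$ takes two values, identified with their images $a_k>0$ and $-b_k<0$, and is centred. By induction on $n$, we construct a random order of the jumps such that *the expected time spent in each state equals the probability of that state*. For $n=0$ there is nothing to do.

Let an order of the first $n$ coordinates have been drawn, with states $y^0,\dots,y^n$. Let $e^j$ be the list of $n+1$ values belonging to the $j$-th jump, and add $e^0=(y^0,1)$ and $e^{n+1}=(y^n,-1)$. With $t_j=K(e^j)$, we have $t_0=0$ and $t_{n+1}=1$, and the time spent in $y^j$ is $t_{j+1}-t_j$. For each $j=0,\dots,n$ there are $c,c'>0$ such that, up to the order of the entries,

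$$e^j=(y^j,c),\qquad e^{j+1}=(y^j,-c').\tag{6}$$

Now add a coordinate with values $a$ and $-b$. Let it jump while the old coordinates are in state $y^J$, where $J\in\{0,\dots,n\}$ is drawn according to

$$\mathbf P(J\ge j)=H_j:=\frac{w_+D(e^j,-b)}{D(e^j,a,-b)},\qquad\text{so that}\qquad 1-H_j=\frac{w_-D(e^j,a)}{D(e^j,a,-b)}\tag{7}$$

by Equation (5). This defines a distribution. Indeed, $D(e^0,a)=D(e^{n+1},-b)=0$ gives $H_0=1$ and $H_{n+1}=0$, while $H_j\ge H_{j+1}$ follows from Equation (6) and Lemma A1(i) in Appendix A.

Fix $j$, and abbreviate $y=y^j$ and $r=K(y,a,-b)$. The new path visits $(y,a)$ if and only if $J\ge j$. It enters at time $K(e^j,a)$, and leaves at time $r$ if $J=j$ and at time $K(e^{j+1},a)$ if $J>j$. By Equations (4), (6) and (7), the expected time spent there is

$$\begin{aligned}
&H_j\big[r-K(e^j,a)\big]+H_{j+1}\big[K(e^{j+1},a)-r\big]\\
&\quad=H_j\,(c+b)\,D(e^j,a,-b)+H_{j+1}\,(c'-b)\,D(e^{j+1},a,-b)\\
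&\quad=w_+\big[(c+b)\,D(y,c,-b)+(c'-b)\,D(y,-c',-b)\big]\\
&\quad=w_+\big[K(y,-b)-K(y,c)+K(y,-c')-K(y,-b)\big]=w_+(t_{j+1}-t_j).
\end{aligned}$$

In the same way, the expected time spent in $(y,-b)$ is

$$\begin{aligned}
&(1-H_j)\big[r-K(e^j,-b)\big]+(1-H_{j+1})\big[K(e^{j+1},-b)-r\big]\\
&\quad=w_-\big[(c-a)\,D(y,c,a)+(a+c')\,D(y,-c',a)\big]\\
&\quad=w_-\big[K(y,a)-K(y,c)+K(y,-c')-K(y,a)\big]=w_-(t_{j+1}-t_j).
\end{aligned}$$

Averaging over the order of the old coordinates completes the induction. All weights used depend continuously on the $a_k$ and $b_k$.

A general distribution $P$ with $\int f\,dP=0$ is a mixture of such two-point distributions and of point masses, as in the Skorokhod embedding [17] (Chapter 14). Explicitly, draw a pair $(z,z')$ from the probability measure

$$\frac{f(z)-f(z')}{\int f_+\,dP}\,\mathbf 1_{\{f(z)>0>f(z')\}}\,P(dz)P(dz')+\mathbf 1_{\{f(z)=0\}}\,P(dz)\,\delta_z(dz'),\tag{8}$$

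omitting the first term if $f=0$ almost surely. If $z\ne z'$, choose $z$ with probability $-f(z')/(f(z)-f(z'))$ and $z'$ otherwise. The resulting point has distribution $P$.

**Theorem 1.** *Let $Z_1,\dots,Z_n$ be independent, and let $f$ be as above.*

(i) *If $\mathbf Ef(Z_k)=0$ for all $k$, then there are a random path $\omega$ and an independent variable $U$, uniform on $(0,1)$, such that $\omega(U)$ is distributed as $Z$.*

(ii) *If $\mathbf Ef(Z_k)\le0$ for all $k$, then $Z$ is distributed as $\omega(U)$, where $U$ has a non-decreasing density on $(0,1)$ given the random path $\omega$.*

(iii) *Let $a,b>0$. For every path and every $t$, we have $t\ge K(f(\omega(t)),a)$ if $f\le a$, and $t\le K(f(\omega(t)),-b)$ if $f\ge-b$.*

(iv) *Let $|f|\le1$, and let $S(t)$ and $V(t)^2$ be the sum and the sum of squares of $f(\omega(t))$. Then every path satisfies*

$$\big|t-\Phi\big(-S(t)/V(t)\big)\big|\le2.4/V(t)\qquad\text{whenever }V(t)>0.$$

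**Proof.** For (i), draw independent pairs according to Equation (8). Given these, order the jumps of the non-constant coordinates as constructed above.

For (ii), fix $z^*$ with $f(z^*)>0$. If $P_k$ is the distribution of $Z_k$, choose $\varepsilon_k\in[0,1)$ such that $f$ is centred under $\tilde P_k=(1-\varepsilon_k)P_k+\varepsilon_k\delta_{z^*}$. The density $dP_k/d\tilde P_k$ equals $(1-\varepsilon_k)^{-1}$ off $z^*$ and is no larger at $z^*$. Since no jump ends at $z^*$, the product of these densities is non-decreasing along every path. Apply (i) to the $\tilde P_k$ and reweight the distribution of $(\omega,U)$ by this product, evaluated at $\omega(U)$.

For (iii), a state with values $y$ is left at a time $K(y,-c')\le K(y,-b)$, unless it is the last one, in which case $K(y,-b)=1$. The other inequality is symmetric.

For (iv), put $y=f(\omega(t))$. The Berry–Esseen inequality with constant $0.56$ [18] and $\mathbf E|\xi_1-1|^3=12/e-2$ give $|K(y)-\Phi(-S/V)|\le1.4/V$. A log-concave density is bounded by the reciprocal of its standard deviation [19] (Lemma 5.5). So Equation (3) gives $|K(y,\pm1)-K(y)|=D(y,\pm1)\le1/V$, and (iii) finishes the proof. $\square$

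Parts (ii) and (iii) give $\mathbf P(K(f(Z),-1)\le\alpha)\le\mathbf P(U\le\alpha)\le\alpha$ if $f\ge-1$, which is the theorem of [14]. Note that (i) requires no bounds on $f$. They enter only when $U$ is to be read off the data, where some restriction is unavoidable [20].

## 3. Conditioning on a Selection

Let $A\subseteq\mathcal Z^n$ be any measurable set, fixed in advance, and suppose that inference is carried out only if $Z\in A$. For a path $\omega$, put $A_\omega=\{t:\omega(t)\in A\}$. With $|\cdot|$ denoting length, define for $u\in A_\omega$ and $z\in A$

$$\pi(\omega,u)=\frac{|A_\omega\cap(0,u)|}{|A_\omega|},\qquad p_f(z)=\sup\{\pi(\omega,u):\omega\text{ a path with }\omega(u)=z\}.\tag{9}$$

In the situation of Theorem 1(i), $\pi(\omega,U)$ is exactly uniform given selection. As the path is not observed, $p_f$ takes the worst case. It depends only on $z$, $f$ and $A$, and it is universally measurable, being the supremum of a Borel function over a standard Borel parameter. Reversing time turns paths for $f$ into paths for $-f$, so $p_{-f}$ is the corresponding supremum of $1-\pi$.

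For example, let $\mathcal Z=\{0,1\}$ and $f(z)=z-\theta$. A state with $j$ ones is then left at time $\mathbf P(\mathrm{Bin}(n,\theta)\ge j)$. Hence, if $A$ depends only on the number of ones, $p_f$ is the exact conditional binomial p-value.

To obtain an explicit bound in general, assume $-b\le f\le a$. We call $g\ge0$ a *gap* at $z\in A$ if, in order to leave $A$ by replacing observations with $f>0$ by points with $f<0$, one has to lower the sum of $f(z)$ by at least $g$. Let $\Gamma_s$ be gamma distributed with shape $s$ and scale $1$, where $\Gamma_0=0$. For a list $v$, put

$$R(v,s)=F_{(v,-1)}(0)\,\exp\big(-\mathbf E\ln F_{(v,-1)}(\Gamma_s)\big).\tag{10}$$

This is Gaffke's p-value divided by a geometric mean of its shifts. It is non-increasing in $s$ and, by Lemma A1(iii), in every entry of $v$. Finally, for $y=f(z)$ let

$$\lambda=\frac{D(y,-b)}{K(y,-b)},\qquad\kappa=\frac{\ln(1+\lambda a)}{\lambda a}.\tag{11}$$

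If $y$ has no positive entry, then $R(y/b,\cdot)=1$ and we set $\kappa=1$.

**Theorem 2.** *Let $A\subseteq\mathcal Z^n$ be measurable and $\alpha\in(0,1)$.*

(i) *If $Z_1,\dots,Z_n$ are independent with $\mathbf Ef(Z_k)\le0$ and $\mathbf P(Z\in A)>0$, then*

$$\mathbf P\big(p_f(Z)\le\alpha\mid Z\in A\big)\le\alpha.$$

(ii) *If $-b\le f\le a$, $g$ is a gap at $z\in A$, and $y=f(z)$, then*

$$p_f(z)\le R\Big(\frac yb,\ \frac{\kappa\,(g-a-b)_+}{b}\Big)\le R\Big(\frac yb,\ \frac{(g-a-b)_+}{a+b}\Big).\tag{12}$$

**Proof.** For (i), represent $Z$ as in Theorem 1(ii). The set $\{u\in A_\omega:\pi(\omega,u)\le\alpha\}$ is the initial part of $A_\omega$ of relative length $\alpha$. A non-decreasing density gives it at most the fraction $\alpha$ of the mass of $A_\omega$. Since $p_f(\omega(U))\ge\pi(\omega,U)$, averaging over $\omega$ proves the claim.

For (ii), we may assume that $y$ has a positive entry. Let $\omega(u)=z$. If $\omega$ stays in $A$ during $[u,\tau)$, then $\pi(\omega,u)\le u/\tau$. If it never leaves $A$ after $u$, this gives $\pi(\omega,u)\le u\le K(y,-b)$, which is at most $R(y/b,s)$ for every $s$.

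Otherwise, let the jumps after $u$ replace $a_1$ by $-b_1$, then $a_2$ by $-b_2$, and so on, the $j$-th being the first to leave $A$. Let $y'$ arise from $y$ by replacing $a_l$ by $-b_{l+1}$ for all $l<j$. The first jump occurs at time $K(y,-b_1)$ and the $j$-th at time $K(y',-b_1)$. By Lemma A1(ii),

$$\pi(\omega,u)\le\frac{K(y,-b_1)}{K(y',-b_1)}\le\frac{K(y,-b)}{K(y',-b)}.$$

Since $\sum_{l<j}(a_l+b_{l+1})\ge g-a_j-b_1\ge g-a-b$, Lemma A2 yields the first inequality in Equation (12). For the second, Equation (3) shows that $\lambda\le1/b$, whence $\kappa\ge1/(1+\lambda a)\ge b/(a+b)$. $\square$

## 4. Application to Bounded and Circular Means

### 4.1. Selection by the Sample Mean

Let $X_1,\dots,X_n$ be independent with values in $[0,1]$ and common mean $m\in(0,1)$. Let $A=\{x:\bar x\in B\}$ for a Borel set $B$, and $f_\theta(x)=x-\theta$. Inverting the tests gives

$$I=\big\{\theta\in(0,1):p_{f_\theta}(x)>\tfrac\alpha2\text{ and }p_{-f_\theta}(x)>\tfrac\alpha2\big\}.$$

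If $B$ is a half-line with lower endpoint $c$, then $g=n(\bar x-c)$ is a gap, and we also have the explicit lower bound

$$L=\inf\big\{\theta\in(0,1):R\big(x/\theta-1,\ \kappa\,(g-1)_+/\theta\big)>\alpha\big\},\tag{13}$$

where $\kappa$ is computed with $a=1-\theta$ and $b=\theta$, and $\inf\emptyset=1$. This case includes reporting the largest of several independent sample means: condition on the other samples and let $c$ be the largest of their means.

We compare these sets with those of the normal theory [3–5]. Let $\hat\sigma^2=\frac1n\sum_k(x_k-\bar x)^2$, and let $\theta(\gamma)$ be the solution of

$$G(\theta):=\mathbf P(N\ge\bar x\mid N\in B)=\gamma,\qquad N\sim\mathcal N(\theta,\hat\sigma^2/n).$$

**Theorem 3.** *Let $\alpha\in(0,1)$.*

(i) *For all $n$ and all distributions as above with $\mathbf P(\bar X_n\in B)>0$, each of the events $m\in I$ and, for a half-line, $m\ge L$ has conditional probability at least $1-\alpha$ given $\bar X_n\in B$.*

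(ii) *Fix $\varepsilon>0$ and $d\in\mathbf N$. The Hausdorff distance between $I$ and $[\theta(\frac\alpha2),\theta(1-\frac\alpha2)]$ is $o(n^{-1/2})$, uniformly over all $x\in[0,1]^n$ with $\hat\sigma\ge\varepsilon$ and all unions $B$ of at most $d$ intervals which contain $[\bar x-\varepsilon/\sqrt n,\ \bar x+\varepsilon/\sqrt n]$.*

(iii) *For half-lines $B$ as in Equation (13), $L-\theta(\alpha)=o(n^{-1/2})$ with the same uniformity.*

**Proof.** Part (i) is Theorem 2 with $\theta=m$.

For (ii), take any sequence of such $x$ and $B$. Passing to a subsequence, we may assume that $\hat\sigma\to\sigma>0$, that $\bar x\to x_\infty\in(0,1)$, and that the endpoints of $B_n=\sqrt n(B-\bar x)/\hat\sigma$ converge in $[-\infty,\infty]$. The limiting set $B_\infty$ contains a neighbourhood of $0$. Put $\theta_h=\bar x+h\hat\sigma/\sqrt n$. With $N_0$ standard normal, $G(\theta_h)$ converges locally uniformly to

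$$G_\infty(h)=\mathbf P(h+N_0\ge0\mid h+N_0\in B_\infty),$$

which increases continuously and strictly from $0$ to $1$.

Let $|h|\le M$, let $\omega$ be any path for $f_{\theta_h}$ with $\omega(u)=x$, and put $T(t)=S(t)/(\hat\sigma\sqrt n)$, so that $T(u)=-h$. We claim that, uniformly in $h$ and $\omega$,

$$\sup_t|t-\Phi(-T(t))|\to0.\tag{14}$$

A jump from $c$ to $-c'$ lowers $S$ by $c+c'\le1$ and changes $V^2$ by at most as much. Hence $V(t)^2=n\hat\sigma^2+O(n^{3/4})$ as long as $|T(t)|\le n^{1/4}$, and for these $t$ the claim follows from Theorem 1(iv). If $T(t)>n^{1/4}$, then for large $n$ the path later visits a state with $n^{1/4}-1\le T\le n^{1/4}$. It does so at a time $o(1)$, so both $t$ and $\Phi(-T(t))$ are $o(1)$. The case $T(t)<-n^{1/4}$ is symmetric.

Now $A_\omega=\{t:h+T(t)\in B_n\}$, and $B_n$ has at most $2d$ endpoints. By Equation (14), the numerator and the denominator of $\pi(\omega,u)$ differ by $o(1)$ from those of $G_\infty(h)$. The latter denominator is bounded away from zero. Thus, uniformly in $|h|\le M$,

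$$p_{f_{\theta_h}}(x)\to G_\infty(h),\qquad p_{-f_{\theta_h}}(x)\to1-G_\infty(h).\tag{15}$$

It remains to exclude distant values of $\theta$. If $h_n\to h$ and $\theta_{h_n}s_n/(\hat\sigma\sqrt n)\to r\in(0,\infty]$, then $\Gamma_{s_n}/s_n\to1$ in probability. The central limit theorem for the exponential sums and bounded convergence give

$$R(x/\theta_{h_n}-1,\ s_n)\to\Phi(h)/\Phi(h+r).\tag{16}$$

Since $\varepsilon\sqrt n$ is a gap for every $\theta$, Equation (12) and the monotonicity of $R$ show that, for all $\theta\le\theta_{-M}$,

$$p_{f_\theta}(x)\le R(x/\theta-1,\ \varepsilon\sqrt n-1)\le R(x/\theta_{-M}-1,\ \varepsilon\sqrt n-1)\to\frac{\Phi(-M)}{\Phi(-M+x_\infty\varepsilon/\sigma)}.\tag{17}$$

The limit is below $\alpha/2$ for large $M$. The reflection $x\mapsto1-x$ deals with $\theta\ge\theta_M$. Together with Equation (15), this proves (ii).

For (iii), we have $g/(\hat\sigma\sqrt n)\to r\in(0,\infty]$ along the subsequence, and $G_\infty(h)=\Phi(h)/\Phi(h+r)$. For $|h|\le M$, the density bound used in Theorem 1(iv) gives $\lambda=O(n^{-1/2})$, so $\kappa\to1$. By Equation (16), the function in Equation (13), evaluated at $\theta_h$, converges locally uniformly to $G_\infty(h)$. For $\theta\le\theta_{-M}$ it is at most the middle terms of Equation (17), by Equation (12). $\square$

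### 4.2. Circular Means after a Pre-Test

We return to the circle, with $A=\{|\bar Z_n|>c_n\}$. This covers both the Rayleigh test and the pre-test of [1]. For $\zeta\in\mathsf S^1$, let $f_\zeta(z)=\mathbf{Im}(\zeta^{-1}z)$ and $p(\zeta)=p_{f_\zeta}(Z)$. Note that $f_{-\zeta}=-f_\zeta$ and $f_{i\zeta}(z)=-\mathbf{Re}(\zeta^{-1}z)$.

As in [1], we use four one-sided tests for non-uniqueness and three for each candidate direction. With $\beta=\alpha/(2\sqrt n)$, let

$$C_P=\begin{cases}\mathsf S^1&\text{if }p(1),\,p(i),\,p(-1),\,p(-i)>\frac\alpha4,\\[2pt] \big\{\zeta:p(\zeta),\,p(-\zeta)>\frac{\alpha-\beta}2\text{ and }p(i\zeta)>\beta\big\}&\text{otherwise.}\end{cases}$$

Let $\delta_P$ be the supremum of the angles between $\hat\mu_n$ and points of $C_P$.

**Proposition 1.** *Let $Z_1,Z_2,\dots$ be independent and identically distributed on $\mathsf S^1$.*

(i) *For every $n$ and every distribution with $\mathbf P(|\bar Z_n|>c_n)>0$, we have $\mathbf P(\mu\subseteq C_P\mid|\bar Z_n|>c_n)\ge1-\alpha$.*

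(ii) *If the distribution has no atoms, $\mathbf EZ_1\ne0$ and $c_n\to0$, then $\limsup_{n\to\infty}\delta_P/\delta_A\le1$ a.s.*

**Proof.** If $\mathbf EZ_1=0$, all $f_\zeta(Z_1)$ are centred. Otherwise, $\mathbf Ef_{\pm\mu}(Z_1)=0$ and $\mathbf Ef_{i\mu}(Z_1)<0$. In both cases, (i) follows from Theorem 2(i) and a union bound.

For (ii), all statements below hold a.s. for large $n$. Leaving $A$ requires replacing at least $n|\mathbf EZ_1|/4$ observations. As there are no atoms, the Glivenko–Cantelli theorem provides $\varepsilon>0$ such that, for every $\zeta$, at most $n|\mathbf EZ_1|/8$ observations have $|f_\zeta|<\varepsilon$. So $\varepsilon n|\mathbf EZ_1|/8$ is a gap for all $\zeta$, and Equation (12) gives $p(\zeta)\le R(f_\zeta(Z),4\tau n)$ for some $\tau>0$.

Let $v\in[-1,1]^n$ have sum at most $\tau n$. Chebyshev's inequality gives $F_{(v,-1)}(2\tau n)=1-O(1/n)$. Moreover, $F_{(v,-1)}(0)\ge2^{-n}$, and $\mathbf P(\Gamma_{4\tau n}<2\tau n)$ is exponentially small. Hence $R(v,4\tau n)\le(1+o(1))K(v,-1)$. If the sum exceeds $\tau n$, we lower entries until it equals $\tau n$. This can only increase $R$, and then $K(v,-1)=O(1/n)$. Therefore, uniformly in $\zeta$,

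$$p(\zeta)\le(1+o(1))\,K(f_\zeta(Z),-1)+O(1/n).$$

Write $\zeta=\hat\mu_ne^{i\varphi}$ with $|\varphi|\le\pi$. One of the lists $f_{\pm\zeta}(Z)$ has sum $n|\bar Z_n||\sin\varphi|$, and $f_{i\zeta}(Z)$ has sum $-n|\bar Z_n|\cos\varphi$. Chebyshev's inequality now shows that non-uniqueness is rejected, that all $|\varphi|\ge\frac{3\pi}4$ are rejected at level $\beta$, and that all $M/\sqrt n\le|\varphi|\le\frac{3\pi}4$ are rejected if $M$ is large.

Finally, fix $\eta>0$ and let $(1+\eta)\delta_A\le|\varphi|\le M/\sqrt n$. Then $\frac1n\sum_kf_\zeta(Z_k)^2\to\mathbf Ef_\mu(Z_1)^2>0$ uniformly. The Berry–Esseen inequality bounds one of $p(\pm\zeta)$ by $\Phi\big(-(1+\eta)\Phi^{-1}(1-\frac\alpha2)\big)+o(1)$, which is eventually less than $\frac{\alpha-\beta}2$. $\square$

The corresponding bound in [1] is about $\frac32$ for $\alpha=5\%$, and concerns unconditional coverage only.

## 5. Selection by Several Means

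If the selection depends on further, correlated means, the worst case in Equation (9) may be conservative to first order. We show by a different argument that this loss is avoidable in principle. Like the unconditional construction of Romano and Wolf [21], it corrects a normal procedure by an explicit approximation bound. It is an existence result: the set below is trivial at realistic sample sizes.

Let $X_1,\dots,X_n$ be independent and identically distributed in the unit ball of $\mathbf R^d$, with covariance $\Sigma$ and empirical covariance $\hat\Sigma$. Put $S=\sqrt n\bar X_n$ and $\nu=\mathbf ES$. Let $A=\{S\in B\}$ for a Borel set $B$, and $B_\rho=\{s:\operatorname{dist}(s,B^c)>\rho\}$. Suppose that a conditional procedure $C$ for a possibly set-valued target $\vartheta(\nu)$ is given in the normal model, meaning that

$$\mathbf P\big(\vartheta(\nu)\not\subseteq C(N,\Sigma,\rho,\gamma),\ N\in B_\rho\big)\le\gamma\,\mathbf P(N\in B_\rho),\qquad N\sim\mathcal N(\nu,\Sigma),$$

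for all values of the arguments. Set

$$\rho=n^{-1/4},\qquad\varepsilon=\frac{109\,d\,(1+\ln n)^2}{\sqrt n},\qquad\gamma=\alpha-2\sqrt\varepsilon,\qquad\eta=2\rho+\sqrt{\frac8{\alpha\ln(1/\varepsilon)}},$$

the last being needed only if $\gamma>0$. If $\gamma>0$ and $S\in B_\eta$, let $C_n$ be the union of $C(s,\Sigma',\rho,\gamma)$ over $|s-S|\le\rho$ and $\|\Sigma'-\hat\Sigma\|_F\le\rho$. Otherwise, let $C_n$ be the whole parameter space. We assume the coverage events to be measurable.

**Proposition 2.** *For every $n$ and every distribution as above with $\mathbf P(A)>0$, we have $\mathbf P(\vartheta(\nu)\subseteq C_n\mid A)\ge1-\alpha$. For fixed $d$, the corrections $\rho$, $\eta$ and $\alpha-\gamma$ tend to zero.*

**Proof.** The second statement is clear, and for the first we may assume $\gamma>0$. Zhai [22] (Theorem 1.1) bounds the quadratic Wasserstein distance between $S$ and $N$ by $10\sqrt d(1+\ln n)/\sqrt n$, the centred summands having norm at most $2$. Also, $\mathbf E\|\hat\Sigma-\Sigma\|_F^2\le9/n$. So there is a coupling under which $|S-N|\le\rho$ and $\|\hat\Sigma-\Sigma\|_F\le\rho$ with probability at least $1-\varepsilon$. Non-coverage therefore has probability at most $\gamma\mathbf P(N\in B_\rho)+\varepsilon\le\gamma\mathbf P(A)+2\varepsilon$. This suffices if $\mathbf P(A)\ge\sqrt\varepsilon$.

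Otherwise, let $\psi=(\operatorname{dist}(S,B^c)-2/\sqrt n)_+$, and write $\operatorname{Ent}Y=\mathbf E\,Y\ln(Y/\mathbf EY)$. If $Y$ takes values in $[u^2,v^2]$ with $0\le u\le v$, then

$$\operatorname{Ent}Y\le\frac{\operatorname{Var}Y}{\mathbf EY}\le\frac{(v^2-\mathbf EY)(\mathbf EY-u^2)}{\mathbf EY}\le(v-u)^2.$$

As one observation varies, $\psi$ varies by at most $2/\sqrt n$, and it vanishes identically unless $A$ holds throughout. Jensen's inequality and the subadditivity of entropy [23] (Chapter 4) thus give

$$\mathbf E\psi^2\,\ln\frac1{\mathbf P(A)}\le\operatorname{Ent}\psi^2\le4\,\mathbf P(A).$$

By Markov's inequality, $\mathbf P(S\in B_\eta\mid A)\le\alpha$. Since $C_n$ is trivial if $S\notin B_\eta$, the claim follows. $\square$

For a fixed polyhedron $B$, the endpoints of the intervals of [4] are continuous in $(s,\Sigma,\rho,\gamma)$ wherever $s\in B_\rho$ and $\Sigma$ is non-singular. On compact sets of such $(S,\hat\Sigma)$, the set $C_n$ therefore reproduces these intervals to first order.

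## 6. Discussion

Theorem 1 shows that a hypothesis about the mean of independent observations always comes with an exactly uniform pivot, independent of the path that carries the remaining randomness. For bounded data, the pivot is known up to the effect of one additional observation. A selection event cuts different paths at different times, which is why the identity for paths is needed in addition to the validity of Gaffke's test.

The conditional guarantees hold however unlikely the selection is, but the statements on length are narrower. Theorem 3 concerns selection by the mean under study, and Proposition 1 a fixed continuous distribution. Close to the threshold of the pre-test, $C_P$ may well be the whole circle. We give no algorithm for the supremum in Equation (9). The explicit bound in Equation (12) may always replace it without affecting coverage, and it suffices for Theorem 3(iii) and Proposition 1(ii). We have not studied its performance numerically. A version of Proposition 2 with practical constants remains to be found.

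## Appendix A. Monotonicity of Exponential Sums

**Lemma A1.** *Let $y'\le y$ entry by entry, both lists being non-zero. Then*

(i) $D(y',a)\,D(y,-b)\ge D(y,a)\,D(y',-b)$ *for $a,b>0$;*

(ii) $K(y',-c)\,K(y,-b)\ge K(y,-c)\,K(y',-b)$ *for $0<c\le b$;*

(iii) $F_{y'}(s)\,F_y(t)\ge F_y(s)\,F_{y'}(t)$ *for $s\le t$.*

**Proof.** Assume first that no entry vanishes. For non-zero $c'\le c$, the variable $c'\xi_1$ precedes $c\xi_1$ in the likelihood ratio order. This order is preserved under sums of independent variables with log-concave densities [24] (Theorem 1.C.9). Thus

$$F_{y'}'(v)F_y'(w)-F_{y'}'(w)F_y'(v)\ge0\qquad\text{for almost all }v<w.$$

Let $\varphi,\psi\ge0$ be bounded with $\varphi(v)\psi(w)-\varphi(w)\psi(v)\ge0$ for $v<w$. Multiplying the two differences and integrating over $v<w$ gives

$$\mathbf E\varphi(W_{y'})\,\mathbf E\psi(W_y)\ge\mathbf E\varphi(W_y)\,\mathbf E\psi(W_{y'}).$$

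This extends to lists with some zero entries, since the distribution of $W_y$ is continuous in total variation at every $y\neq0$. For (i), take $\varphi(w)=a^{-1}e^{w/a}\mathbf 1_{\{w<0\}}$ and $\psi(w)=b^{-1}e^{-w/b}\mathbf 1_{\{w>0\}}$. For (ii), take $\varphi(w)=e^{-w_+/c}$ and $\psi(w)=e^{-w_+/b}$, where here $w_+=\max(w,0)$. For (iii), take the indicators of $(-\infty,s]$ and $(-\infty,t]$. $\square$

**Lemma A2.** *Let $y$ have entries in $[-b,a]$, at least one of them positive, and let $\kappa$ be given by Equation (11). If $y'$ arises by replacing positive entries $a_1,\dots,a_m$ by $-b_1,\dots,-b_m\in[-b,0)$, then*

$$\frac{K(y,-b)}{K(y',-b)}\le R\Big(\frac yb,\ \frac\kappa b\sum_{l=1}^m(a_l+b_l)\Big).$$

**Proof.** Let $F_0=F_{(y,-b)}$, and let $F_l$ be the distribution function obtained after deleting $a_1,\dots,a_l$. For $t\ge0$, Lemma A1(iii) and log-concavity give

$$\rho:=F_{l-1}'(t)/F_{l-1}(t)\le F_0'(t)/F_0(t)\le\lambda.$$

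Since $\ln(1+v)/v$ decreases in $v$, Equation (3) and log-concavity imply

$$F_l(t)=(1+\rho a_l)F_{l-1}(t)\ge e^{\rho\kappa a_l}F_{l-1}(t)\ge F_{l-1}(t+\kappa a_l).$$

Put $Q=\sum_l(\kappa a_l+b_l\xi_l)$. Iterating and applying Jensen's inequality, we obtain

$$K(y',-b)=\mathbf EF_m\Big(\sum_lb_l\xi_l\Big)\ge\mathbf EF_0(Q)\ge\exp\big(\mathbf E\ln F_0(Q)\big).$$

For a gamma process and $c\le1$, we have $\mathbf E(\Gamma_c\mid\Gamma_1)=c\,\Gamma_1$, where $\Gamma_1$ is standard exponential. Using independent gamma processes, we can therefore write $Q$ as a conditional expectation of $b\Gamma_s$ with $s=\sum_l(\kappa a_l+b_l)/b$. As $\ln F_0$ is concave, $\mathbf E\ln F_0(Q)\ge\mathbf E\ln F_0(b\Gamma_s)$. The claim follows because $F_0(bt)=F_{(y/b,-1)}(t)$ and $\kappa\le1$. $\square$
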